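# Maximizing Time-Varying Coverage Functions: Trading Time for Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence of a seed set in a diffusion network is a coverage function that grows with time. Maximizing it at a fixed deadline meets the $1-1/e$ barrier, and the classical way to reach $1-\epsilon$ of the optimum is to buy $\ln(1/\epsilon)$ times more seeds. We prove that in undirected networks time can replace the extra seeds. For every undirected continuous-time independent cascade network with nondecreasing hazard rates, a polynomial-time algorithm finds $k$ seeds whose influence at time $O(\log(1/\epsilon))\,t$ is at least $1-\epsilon$ times the best influence of $k$ seeds at time $t$. The underlying rounding guarantee holds for each node separately. With exponential delays the network need not be known, since anonymous event times suffice. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the barrier remains in directed networks for every extension of the deadline, and in undirected networks for every extension by a factor below two.

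## 1 Introduction

Influence maximization asks for $k$ seeds from which a diffusion reaches as many nodes as possible [1]. In continuous time, the influence of a set $S$ by time $t$ is a *time-varying coverage function* $f(S,t)$, a notion introduced by Du, Liang, Balcan and Song [2]. They learn the entire function of $t$ from anonymous event times and then choose seeds greedily, one deadline at a time. The greedy algorithm attains the ratio $1-1/e$ [3, 4, 5], which is optimal for general coverage functions [6]. Recent work has concentrated on attaining this ratio faster (*e.g.*, [7, 8]).

Two ways past this ratio are known. One is to enlarge the budget: $Ck$ greedy seeds attain $1-e^{-C}$ of the optimum for $k$ seeds [3]. The algorithm of Goyal et al. [9] for minimizing propagation time likewise uses a logarithmic factor more seeds. The other is to use symmetry. In the classical undirected cascade model, the greedy algorithm exceeds $1-1/e$ by a small constant [10], although the problem remains APX-hard [11].

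However, a time-varying coverage function offers a second resource. A campaign that cannot afford more seeds may be able to wait. In the spirit of speed augmentation in scheduling [12], we compare an algorithm at time $Ct$ with the optimum at time $t$, giving both the same number of seeds. With deterministic delays this is $k$-center with outliers, where $C=3$ suffices [13]. Random delays change the problem. A node may be reached almost surely by a large seed set even though each seed is very unlikely to reach it, so its distance to the nearest seed no longer describes its coverage. To our knowledge, no guarantee approaching one was known in this setting.

We show that waiting $C$ times longer gives the ratio $1-e^{-\Omega(C)}$. Up to the constant in the exponent, this is the guarantee obtained by multiplying the budget by $C$. Our algorithm, PATIENTSEEDER, solves the standard linear relaxation and rounds it. The key idea is to let the fractional solution itself travel along a simulated diffusion before rounding. Mass moves to nodes that can then be seeded with certainty, and the nodes that lose mass are compensated because the diffusion can travel back along the same routes. We also give a guarantee for all deadlines at once, apply the algorithm to data of the form considered in [2], and identify two limits of the approach.

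## 2 Time-Varying Coverage Function

We first define the functions to be maximized, and then isolate the two properties used in the analysis.

**Definition.** Let $V$ be a set of $n$ nodes with weights $w_v\ge0$. Each edge $e$ of an undirected graph on $V$ has an independent delay $\xi_e\ge0$. Let $d(u,v)\in[0,\infty]$ be the resulting shortest-path distance. A seed set $S$ infects $v$ at time $d(S,v)=\min_{u\in S}d(u,v)$, and

$$f(S,t)=\sum_{v}w_v\Pr[d(S,v)\le t],\qquad \mathrm{OPT}_k(t)=\max_{|S|\le k}f(S,t).$$

We write $B(v,s)=\{u:d(u,v)\le s\}$. Metrics may take the values $0$ and $\infty$ at distinct points. Throughout, $k\ge1$, $t>0$ and $0<\epsilon\le1/2$. Algorithms may sample delays and do real arithmetic at unit cost.

**Properties.** Our guarantees hold for any random metric $d$ satisfying the following.

- (R1) *Restart.* For every integer $j\ge1$, one can couple $d$ with $j$ mutually independent copies $d_1,\dots,d_j$ so that $d\le j\min_i d_i$ entrywise.
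- (R2) *Association.* Any two bounded nondecreasing functions of $d$ are nonnegatively correlated.

**Lemma 1.** *If every delay satisfies $\Pr[\xi_e>js]\le\Pr[\xi_e>s]^j$ for all $s\ge0$ and all integers $j\ge1$, then (R1) and (R2) hold.*

*Proof.* The hypothesis says that $\xi_e$ is stochastically at most $j$ times the minimum of $j$ independent copies. Couple each edge accordingly and sum along a shortest path of $d_i$ to get (R1). Since $d$ is nondecreasing in the delays, (R2) follows from Harris's inequality [14], which states that bounded nondecreasing functions of independent variables are nonnegatively correlated. $\square$

The lemma covers all delays with nondecreasing hazard rate, including exponential, Rayleigh and uniform delays, as well as deterministic delays. Different edges may have different laws. The same proof covers two further models.

- For Weibull delays with shapes at least $\alpha\in(0,1)$, use the metric $d^\alpha$. A factor $C$ in this metric is a factor $C^{1/\alpha}$ in time.
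- For the classical undirected cascade with probabilities $p_e$, take exponential delays with rates $-\ln(1-p_e)$, measure a path by its largest delay, and put $t=1$. A factor $C$ then means $C$ transmission attempts per edge.

## 3 Near and Distant Nodes

Fix a deterministic metric $D$ with $\mathbb E d\le D\le2\,\mathbb E d$. The metric $\mathbb E d$ qualifies, and the slack lets us estimate it by sampling. Write $\bar B(v,r)=\{u:D(u,v)\le r\}$.

**Lemma 2.** *Let $r,s>0$, and let $j\ge1$ be an integer.*

*(a) $\Pr[d(u,v)\le s]\le2s/D(u,v)$.*

*(b) If $D(u,v)\le r$, then $\Pr[d(u,v)>2jr]\le2^{-j}$.*

*(c) If $D(u,v)\le r$ and $\varphi\ge0$ is a nondecreasing set function, then $\mathbb E\varphi(B(u,4r+2s))\ge\frac12\mathbb E\varphi(B(v,s))$.*

*Proof.* Put $p=\Pr[d(u,v)\le s]$. By (R1), $\Pr[d(u,v)>js]\le(1-p)^j$. Hence $\mathbb E d(u,v)\le s/p$, giving (a). Markov's inequality gives (b) for $j=1$, and (R1) gives it for all $j$. For (c), use two copies. With probability at least $1/2$ we have $d_1(u,v)\le2r$, and then $B(u,4r+2s)$ contains the independent $d_2$-ball of radius $s$ around $v$. $\square$

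Thus waiting makes near nodes reliable. The next lemma shows that it also multiplies the contribution of distant nodes. For a vector $z\ge0$, we call $z(A)=\sum_{u\in A}z_u$ the *mass* of $A$.

**Lemma 3.** *Let $j\ge1$ be an integer, and suppose $\Pr[u\in B(v,s)]\le1/j$ whenever $z_u>0$. With $b=\mathbb E\min\{1,z(B(v,s))\}$,*

$$\mathbb E\,e^{-z(B(v,js))}\le e^{-jb/3}.$$

*Proof.* By (R1), $B(v,js)$ contains $j$ independent copies of $B(v,s)$. Let $M_i$ be the mass of the union of the first $i$ copies. Given these copies, the next one meets their union in expected mass at most $M_i/j$. So $\Delta=M_{i+1}-M_i$ satisfies $\mathbb E\min\{1,\Delta\}\ge b-M_i/j$ conditionally. Since $e^{-\Delta}\le1-\frac12\min\{1,\Delta\}$,

$$\mathbb E e^{-M_{i+1}}\le\mathbb E\Big[e^{-M_i}\Big(1-\frac b2+\frac{M_i}{2j}\Big)\Big].$$

Put $h_i=-\ln\mathbb E e^{-M_i}$. Concavity of $q\ln(1/q)$ gives $\mathbb E[M_ie^{-M_i}]\le h_ie^{-h_i}$. Therefore $h_{i+1}\ge h_i+b/2-h_i/(2j)$. Summing and using $h_i\le h_j$ yields $h_j\ge jb/2-h_j/2$. $\square$

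## 4 Relaxation and Rounding

**Relaxation.** For $x\in[0,1]^V$ with $x(V)\le k$, define

$$y_v(x,t)=\mathbb E\min\{1,x(B(v,t))\}.\tag{1}$$

This is concave in $x$ and equals $\Pr[d(S,v)\le t]$ at the indicator vector of $S$. Hence $\max_x\sum_vw_vy_v(x,t)\ge\mathrm{OPT}_k(t)$.

**Rounding.** We round so that near mass is used without loss, while distant mass does at least as well as under Poisson sampling. The construction applies at every scale the filtering by decreasing mass used for center problems [15, 16], followed by dependent rounding [17]. Appendix A proves both of the following lemmas.

**Lemma 4.** *Given $z\ge0$ with $z(V)\le k$, one can sample in polynomial time a set $S$ with $|S|\le k$ and $\Pr[u\in S]\ge\min\{1,z_u\}$ for all $u$, such that for all $v$, $r>0$ and $A\subseteq V$,*

$$\Pr\big[D(S,v)>24r,\ S\cap A=\emptyset\big]\le\big(1-z(\bar B(v,r))\big)_+\,e^{-z(A\setminus\bar B(v,r))}.$$

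From now on, probabilities involving $S$ are over both the rounding and an independent diffusion.

**Lemma 5.** *For $R>0$ and an integer $L\ge1$, put*

$$a=\min\{1,z(\bar B(v,R))\},\qquad\Phi=\mathbb E\,e^{-z(B(v,48LR)\setminus\bar B(v,R))}.$$

*Then $\Pr[d(S,v)\le48LR]\ge(1-2^{-L})\big(1-(1-a)\Phi\big)$.*

Rounding $x$ directly does not give an exponentially small loss. To see the difficulty, consider a node that holds mass $1-\eta$ and reliably reaches further mass $\eta$, made of tiny distant pieces. The relaxation regards it as covered. After rounding it has no near seed with probability $\eta$, and in time $Ct$ the distant pieces supply one with probability only about $C\eta$. At $\eta\approx1/C$ the loss is of order $1/C$. We therefore move the mass first.

## 5 Seeding Algorithm

Rescale time so that $t=1$, and fix the constant $\rho=1536$.

**Centers.** Call $v$ *heavy* if $x(\bar B(v,\rho))\ge1/2$, and *light* otherwise. Choose a maximal set $X$ of heavy nodes with pairwise $D$-distances greater than $2\rho$. Its members are the *centers*. Every heavy node is within $D$-distance $2\rho$ of a center.

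A node within $D$-distance $3\rho$ of $X$ is *bound* to a $D$-nearest center. Every other node is *free*. Let $x^f$ be the restriction of $x$ to free nodes, and let $m_q$ be the mass bound to $q$. Then $m_q\ge1/2$ for centers and $m_q=0$ otherwise. This step resembles the consolidation used for $k$-median [18].

**Sure seeds.** Start with an empty list $Q$ and scan the nodes. For the current node $q$, consider

$$\Pr\big[x^f(B(q,9\rho))\ge16(1-m_q),\ \ d(q,Q)>18\rho\big].\tag{2}$$

Append $q$ if (2) exceeds $1/8$, and skip it if (2) is below $1/16$. Either decision is allowed in between. Since (2) can only decrease as $Q$ grows, it is at most $1/8$ for every node once the list is complete.

**Transport.** Call the members of $Q\cup X$ *hubs*. Order them by listing $Q$ first, in its order of selection. Each bound node sends its mass to its center. For a random $d$, each free node sends its mass to the first hub within $d$-distance $9\rho$, and keeps it if there is none. Let $z$ be the expected resulting mass vector, so that $z(V)=x(V)$.

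Suppose $q\in Q$. On the event in (2) at the moment of its selection, $q$ receives all free mass in $B(q,9\rho)$. This event has probability at least $1/16$. Consequently,

$$z_q\ge1\ \text{ for }q\in Q,\qquad z_q\ge\tfrac12\ \text{ for every hub }q.\tag{3}$$

---

**Algorithm 1** PATIENTSEEDER

INPUT: a sampler for $d$, weights $w$, budget $k$, deadline $t$.

1. Estimate $D$, and find $x$ maximizing $\sum_vw_vy_v(x,t)$.
2. Select the centers $X$ and the sure seeds $Q$.
3. Transport $x$ to $z$.
4. Round $z$ by Lemma 4.

OUTPUT: the rounded set $S$.

---

## 6 Approximation Guarantee

We outline the analysis here and give the full proofs in Appendix B.

Fix a node $v$. If $v$ reaches a sure seed with constant probability in constant time, then its failure probability decays exponentially by (R1). Otherwise, the construction of $Q$ ensures that distant free mass supplies only a small part of what $v$ lacks. The transport then either brings that mass near $v$ or delivers it to distant hubs that $v$ can reach. Each such hub has mass at least $1/2$, so the tiny pieces of Section 4 no longer cause a loss. This gives a guarantee for every node.

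**Theorem 6.** *There is an absolute constant $C_0$ with the following property. Assume (R1) and (R2). For any $x\in[0,1]^V$ with $x(V)\le k$, steps 2–4 produce a random set $S$ with $|S|\le k$ such that, for every node $v$ and every integer $L\ge1$,*

$$\Pr[d(S,v)\le C_0Lt]\ \ge\ (1-2^{1-L})\,y_v(x,t).$$

Summing over nodes and accounting for sampling errors gives the main result.

**Theorem 7.** *Assume (R1) and (R2). There is a randomized algorithm, running in time $\mathrm{poly}(n,1/\epsilon)$, that with probability at least $0.9$ returns a set $S$ with $|S|\le k$ and*

$$f(S,Ct)\ \ge\ (1-\epsilon)\,\mathrm{OPT}_k(t),\qquad C=C_0\lceil\log_2(4/\epsilon)\rceil.$$

The factor $C$ does not depend on the graph, the delay laws, the weights or the budget. With unit weights, taking $\epsilon=n^{-2}$ matches the optimum to within $1/n$ of a node by time $O(\log n)\,t$.

Omitting the transport gives a slower rate, but for all deadlines simultaneously.

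**Theorem 8.** *Assume (R1), and round $x$ directly by Lemma 4. For every $\epsilon$ there is $C=O(\epsilon^{-1}\log(1/\epsilon))$ such that, for all $v$ and all $t>0$,*

$$\Pr[d(S,v)\le Ct]\ge(1-\epsilon)\,y_v(x,t).$$

Theorem 8 applies, for example, to time-discounted influence, which is a nonnegative combination of the values $f(S,t)$.

## 7 Learning and Limits

### 7.1 Seeding from Anonymous Event Times

In [2], the data are independent pairs $(S_i,N_i)$, where $N_i(s)$ counts the new infections caused by $S_i$ up to time $s\le T$. The infected nodes are not identified. General coverage functions cannot be maximized within any constant factor from polynomially many sampled values [19]. Here the event times suffice for a ratio close to one.

**Corollary 9.** *Consider an unknown undirected network with unit weights and exponential delays of rates at most $\Lambda$. Suppose every seed set of size one or two is drawn with probability at least $\gamma$. Then the guarantee of Theorem 7, with $C=O(\log(1/\epsilon))$, can be attained with probability $2/3$ using $\mathrm{poly}(n,1/\gamma,\Lambda t,t/T,1/\epsilon)$ samples and time.*

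Only the first event of each cascade is used, and the deadline may lie beyond the observation window.

### 7.2 Limits of Waiting

Both symmetry and a substantial extension of the deadline are needed.

**Proposition 10.** *Fix $\epsilon>0$ and $C\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds $k$ seeds with $f(S,Ct)\ge(1-1/e+\epsilon)\mathrm{OPT}_k(t)$ on all directed networks. If $C<2$, the same holds for undirected networks. Both statements hold with exponential delays and weights in $\{0,1\}$.*

Appendix C proves both results of this section.

## 8 Conclusions

In undirected diffusion networks, a logarithmically longer deadline gives the same approximation guarantee as a logarithmically larger budget. The result is asymptotic: our value of $C_0$ is very large, and we have not optimized it. We do not know whether the factor $\log(1/\epsilon)$ is necessary. In particular, it remains open whether one fixed extension of the deadline suffices for every $\epsilon$.

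# Supplementary Material

## A Rounding

### A.1 Proof of Lemma 4

**Partitions.** Put $r_i=4^i$ for $i\in\mathbb Z$. We construct successively coarser partitions $\mathcal P_i$ whose parts have $D$-diameter at most $4r_i$. When $r_i$ is below every positive distance, the parts are the classes of nodes at distance zero.

Given $\mathcal P_{i-1}$, let $U_v$ be the union of its parts that meet $\bar B(v,r_i)$. Then $U_v\subseteq\bar B(v,2r_i)$. Scan the sets $U_v$ in order of nonincreasing mass, keeping each one that is disjoint from those already kept. The kept sets and the untouched old parts form $\mathcal P_i$.

Every $U_v$ meets a kept set $F$ of at least its mass, and $F\subseteq\bar B(v,6r_i)$. Choosing $r_{i-1}<r\le r_i$ shows that for all $v$ and $r$ there is a part $F$ with

$$z(F)\ge z(\bar B(v,r)),\qquad F\subseteq\bar B(v,24r).\tag{4}$$

There are fewer than $n$ merges. After a scale with no merge, nothing changes until some ball changes. Thus only $O(n^2)$ scales need processing.

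**Dependent rounding.** Cap every coordinate at one. A *step* takes two fractional coordinates and moves mass between them until one is integral. Its direction is random, with probabilities that preserve both means. For any set $A'$, the product $\prod_{u\in A'}(1-z_u)$ is a supermartingale under these steps, because it is linear or concave along the direction of each step.

Process the partitions from fine to coarse, taking steps inside each part until it has at most one fractional coordinate. Finally do the same in $V$, and round up the remaining fractional coordinate. The resulting set $S$ has the required size and marginals.

**Avoidance probability.** Write $\bar B=\bar B(v,r)$, take $F$ from (4), and put $A'=(A\cup\bar B)\setminus F$. The event in the lemma implies that $S$ avoids $F\cup A'$. This is impossible if a coordinate in $F\cup A'$ starts at one or more, so assume otherwise.

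Until $F$ has been processed, each step lies inside $F$ or outside it. Hence $z(F)$ is unchanged, and at that moment $\prod_{u\in F}(1-z_u)=(1-z(F))_+$. Apply the supermartingale property to $A'$ before this moment and to $F\cup A'$ after it. In terms of the initial vector,

$$\Pr[S\cap(F\cup A')=\emptyset]\le(1-z(F))_+e^{-z(A')}\le(1-z(F))_+\,e^{z(F)-z(\bar B)}\,e^{-z(A\setminus\bar B)}.$$

The function $(1-m)_+e^m$ is nonincreasing for $m\ge0$, and $z(F)\ge z(\bar B)$. The lemma follows. $\square$

### A.2 Proof of Lemma 5

Let $E$ be the event $D(S,v)\le24R$. Given any $S$ satisfying $E$, Lemma 2(b) gives $d(S,v)\le48LR$ with probability at least $1-2^{-L}$. Therefore

$$\Pr[d(S,v)\le48LR]\ge(1-2^{-L})\big(1-\Pr[E^c,\ d(S,v)>48LR]\big).$$

Condition on $d$ and apply Lemma 4 with $A=B(v,48LR)$. The last probability is at most $(1-a)\Phi$. $\square$

## B Approximation Guarantee

**Setup.** Put $t=1$, $s=44\rho$ and $R=960s$. Let $z$ be the transported vector. Fix a node $v$, and write $B=B(v,1)$, $y=y_v(x,1)$ and

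$$a=\min\{1,z(\bar B(v,R))\},\qquad b=\mathbb E\min\{1,z(B(v,s)\setminus\bar B(v,R))\}.$$

Let $Y$ be the set of hubs outside $\bar B(v,R)$. For $c\in Y$, let $I_c$ be the event that $B$ contains a node bound to $c$. Let $G$ be the event that no $I_c$ occurs, and write $\Pr[G]=e^{-\lambda}$.

Call $v$ *secure* if $a=1$ or $\Pr[d(v,Q)\le s]\ge1/16$.

**Analysis Roadmap.** Secure nodes are easy to handle. For the others, we compare the failure term $(1-a)\Phi$ of Lemma 5 with the failure $1-y$ of the relaxation. Section B.1 bounds $1-y$ from below, and Section B.2 bounds $\Phi$ from above. Section B.3 combines the bounds. Sections B.4 and B.5 treat sampling errors and simultaneous deadlines.

### B.1 Lower Bounding the Failure of the Relaxation

**Lemma 11.** *If $v$ is not secure, then*

*(i) $1-y\ge\frac14(1-a)e^{-\lambda}$;*

*(ii) $1-y\ge(1-a)e^{-40b}$, provided $b\le1/40$.*

*Proof.* Since $a<1$, (3) shows that $\bar B(v,R)$ contains at most one hub. If $v$ is heavy, let $q$ be a center with $D(v,q)\le2\rho$. It is then the only hub outside $Y$, and $\bar B(v,\rho)$ contains no free node. If $v$ is light, let $q=v$. In both cases put

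$$\eta=1-m_q,\qquad\pi=\mathbb E\min\{1,x^f(B\setminus\bar B(v,\rho))/\eta\}.$$

We have $\eta\ge1-a>0$, and $\eta=1$ if $v$ is light.

**Claim 1.** *$\pi<1/8$, and $\mathbb E\min\{16\eta,x^f(B(q,9\rho))\}\ge32\eta\pi$.*

Let $Z=x^f(B(v,\rho/2)\setminus\bar B(v,\rho))/(16\eta)$. By Lemma 2(a), Lemma 3 applies with radius $1$ and $j=\rho/2$. It gives

$$\mathbb E e^{-Z}\le e^{-\rho\pi/96}=e^{-16\pi}.$$

Suppose $\pi\ge1/8$. Then $\Pr[Z<1]\le e\cdot e^{-2}<1/2$, so Lemma 2(c) gives $\Pr[x^f(B(q,9\rho))\ge16\eta]\ge1/4$. As (2) is at most $1/8$, we get $\Pr[d(q,Q)\le18\rho]\ge1/8$. Lemma 2(c) now gives $\Pr[d(v,Q)\le44\rho]\ge1/16$, so $v$ is secure, a contradiction.

Thus $\pi<1/8$, and $\mathbb E\min\{1,Z\}\ge1-e^{-16\pi}\ge4\pi$. One more use of Lemma 2(c) proves the claim.

Next let $\kappa_u$ be the expected fraction of its mass that $u$ sends to $Y$, and put $\kappa=\max_{u\in B}\kappa_u$.

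**Claim 2.** *$\Pr[G^c]\le\mathbb E\kappa\le4b$, and $\Pr[d(q,Y)\le18\rho]\le4b$.*

By (3), $\Pr[d(v,Y)\le s]\le2b$. The last assertion follows from this and Lemma 2(c). Every node $u$ satisfies $\Pr[d(u,Y)\le9\rho]\ge\kappa_u/2$. For free nodes this follows from the transport rule, and for bound nodes from Lemma 2(b). Use one copy of $d$ to generate $B$ and select a node attaining $\kappa$. Use a second copy to travel from that node to $Y$. By (R1),

$$\tfrac12\mathbb E\kappa\le\Pr[d(v,Y)\le2+18\rho]\le2b.$$

Finally, $\kappa=1$ on $G^c$. This proves the claim.

**Proof of (i).** Let $x^\circ$ be $x$ with the mass bound to $Y$ deleted. On $G$ we have $x(B)=x^\circ(B)$. By (R2),

$$1-y\ge\mathbb E\big[\mathbf 1_G\,(1-x^\circ(B))_+\big]\ge e^{-\lambda}\,\mathbb E(1-x^\circ(B))_+.$$

If $v$ is heavy, then $x^\circ(B)\le m_q+x^f(B)$. The last expectation is therefore at least $\eta(1-\pi)\ge\frac78(1-a)$.

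If $v$ is light, the mass in $\bar B(v,\rho)$ is below $1/2$. The bound mass in $x^\circ$ totals at most $a<1$, and each node outside $\bar B(v,\rho)$ lies in $B$ with probability at most $2/\rho$. The last expectation is therefore at least $1-\frac12-\frac2\rho-\pi\ge\frac14$.

**Proof of (ii) for heavy $v$.** Write $z_q=m_q+\eta p$, so that $1-a\le\eta(1-p)\le\eta e^{-p}$. When $d(q,Y)>18\rho$, the center $q$ receives all free mass in $B(q,9\rho)$. The two claims give

$$\eta p\ge32\eta\pi-16\eta\cdot4b,\qquad\text{and hence}\qquad2\pi\le p+4b.$$

On $G$ we have $x(B)\le m_q+x^f(B)$, so $1-y\ge\eta(1-\pi-4b)$. Here $\pi+4b<1/2$. Since $1-r\ge e^{-2r}$ on $[0,1/2]$,

$$1-y\ge\eta e^{-2\pi-8b}\ge\eta e^{-p}e^{-12b}\ge(1-a)e^{-12b}.$$

**Proof of (ii) for light $v$.** Split the mass that $u$ does not send to $Y$ as

$$(1-\kappa_u)x_u=x_u^{\rm in}+x_u^{\rm stay}.$$

The first part ends in $\bar B(v,R)$. The second stays at $u$, outside that ball. Thus $x^{\rm in}(V)=a$ and $\mathbb E\min\{1,x^{\rm stay}(B)\}\le b$. Since $x^{\rm in}(B)+x^{\rm stay}(B)\ge(1-\kappa)x(B)$,

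$$\min\{1,x(B)\}\le\kappa+x^{\rm in}(B)+\min\{1,x^{\rm stay}(B)\}.$$

Hence $y\le a'+5b$, where $a'=\mathbb E x^{\rm in}(B)\le a$. Lightness and Lemma 2(a) also give $a'\le1/2+2/\rho\le3/4$. Therefore

$$1-y\ge(1-a')(1-20b)\ge(1-a)e^{-40b}.\qquad\square$$

### B.2 Upper Bounding the Failure of the Rounding

**Lemma 12.** *For every integer $L\ge1$, the quantity $\Phi$ of Lemma 5 satisfies*

*(i) $\Phi\le e^{-160b}$;*

*(ii) $\Phi\le e^{-2\lambda}+e^{-40L}$, provided $\lambda\ge2$.*

*Proof.* A node outside $\bar B(v,R)$ lies in $B(v,s)$ with probability at most $2s/R=1/480$. Lemma 3 with $j=480$ gives (i).

For (ii), recall that a bound node reaches its center in time $6\rho$ with probability at least $1/2$. Using two copies of $d$ and then Lemma 2(a),

$$\Pr[I_c]\le2\Pr[d(v,c)\le2+12\rho]\le4(2+12\rho)/R<1/100\qquad(c\in Y).$$

By (R2), for any $U\subseteq Y$, the probability that no $I_c$ with $c\in U$ occurs is at least $e^{-|U|/8}$. In particular, $\lambda$ is finite. A second use of (R2) shows that, whenever $|U|\le4\lambda$,

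$$\Pr[\text{no }I_c\text{ with }c\in Y\setminus U\text{ occurs}]\le e^{-\lambda+|U|/8}\le e^{-\lambda/2}\le e^{-1}.\tag{5}$$

Now collect a set $U$ of centers, initially empty, in $j=480L$ rounds. Each round uses two fresh copies of $d$. In the first, look for a node within distance $1$ of $v$ that is bound to a center in $Y\setminus U$. If there is one, fix it, and add its center to $U$ if the second copy joins them within distance $6\rho$.

While $|U|\le4\lambda$, each round succeeds with conditional probability at least $(1-1/e)/2>1/4$, by (5). So the final size of $U$ stochastically dominates $\min\{\mathrm{Bin}(j,1/4),4\lambda\}$.

By (R1), we can couple so that $U\subseteq B(v,2j(1+6\rho))\subseteq B(v,48LR)$. Each member of $U$ lies outside $\bar B(v,R)$ and has mass at least $1/2$. Thus

$$\Phi\le\mathbb E e^{-|U|/2}\le e^{-2\lambda}+\Big(1-\frac{1-e^{-1/2}}4\Big)^j\le e^{-2\lambda}+e^{-j/12}.\qquad\square$$

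### B.3 Proof of Theorem 6

Take $C_0=48R$. By (3) and Lemma 4, $Q\subseteq S$ with probability one. If $\Pr[d(v,Q)\le s]\ge1/16$, then (R1) gives

$$\Pr[d(S,v)>16Ls]\le(15/16)^{16L}\le2^{-L},$$

which suffices.

Otherwise put $\sigma=(1-a)\Phi$. By Lemma 5, it is enough to prove

$$1-\sigma\ge(1-2^{-L})y.\tag{6}$$

This is immediate if $a=1$. So assume that $v$ is not secure, and consider three cases.

- If $b\le1/40$, Lemmas 11(ii) and 12(i) give $\sigma\le1-y$.
- If $b>1/40$ and $\lambda\le2$, Lemma 12(i) gives $\Phi\le e^{-4}\le e^{-\lambda}/4$. Lemma 11(i) again gives $\sigma\le1-y$.
- If $b>1/40$ and $\lambda>2$, then $\sigma\le e^{-4}$, which proves (6) for $y\le1/2$. For $y>1/2$, use $e^{-2\lambda}\le e^{-\lambda}/4$ with Lemmas 11(i) and 12(ii) to get $1-\sigma\ge y-e^{-40L}\ge(1-2^{-L})y$. $\square$

### B.4 Proof of Theorem 7

Let $W=\sum_vw_v$. Seeding a node of largest weight shows that $W\le n\,\mathrm{OPT}_k(t)$. Put $\delta=\epsilon/(10n)$ and $L=\lceil\log_2(4/\epsilon)\rceil$. Each of the following five steps uses $\mathrm{poly}(n,1/\epsilon)$ fresh samples and can be made to fail with probability at most $1/50$.

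**The metric.** If $\mathbb E d(u,v)$ is $0$ or $\infty$, then $d(u,v)$ takes that value almost surely, by Lemma 2(a) in the latter case. Otherwise, Lemma 2(b) applied to the metric $\mathbb E d$ gives $\mathbb E d(u,v)^2\le24(\mathbb E d(u,v))^2$. By Chebyshev's inequality, the average of $O(n^2)$ sampled metrics is within a factor $1\pm1/3$ of $\mathbb E d$ at every pair. Take $D$ to be $3/2$ times this average.

**The relaxation.** For each sampled metric, the objective lies in $[0,W]$ and is $W$-Lipschitz in $\|x\|_1$. Hoeffding's inequality and a grid on $[0,1]^V$ show that $O(n\delta^{-2}\log(n/\delta))$ samples approximate its expectation uniformly within $\delta W/2$. Maximizing the sample average is a linear program. Its solution has true value at least $\mathrm{OPT}_k(t)-\delta W$.

**The sure seeds.** Estimate (2) within $1/32$, and append $q$ when the estimate exceeds $3/32$. This is an allowed execution of the scan.

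**The transport.** Averaging simulated transports gives $\hat z\ge0$ with $\hat z(V)=z(V)$ and $\|\hat z-z\|_1\le\delta$. Round $\hat z$ in place of $z$. This changes $(1-a)\Phi$ by at most $\delta$, and $\Pr[Q\not\subseteq S]\le\delta$. Section B.3 therefore loses at most $\delta$ per node, and

$$\mathbb E f(S,C_0Lt)\ge(1-\epsilon/2)\,\mathrm{OPT}_k(t)-2\delta W.$$

**The output.** A variable in $[0,W]$ is at least its mean minus $\delta W$ with probability at least $\delta$. Draw $O(1/\delta)$ rounded sets, estimate each influence within $\delta W$, and return the best. This loses at most $3\delta W$.

The total additive loss is $5\delta W\le\frac\epsilon2\mathrm{OPT}_k(t)$. $\square$

### B.5 Proof of Theorem 8

Put $z=x$, $j=\lceil12/\epsilon\rceil$, $L=\lceil\log_2(2/\epsilon)\rceil$ and $R=2jt$. Define $a$ and $\Phi$ as in Lemma 5, and put $y=y_v(x,t)$ and $g=(y-a)_+$. By (1),

$$\mathbb E\min\{1,x(B(v,t)\setminus\bar B(v,R))\}\ge g.$$

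Lemmas 2(a) and 3 then give

$$1-(1-a)\Phi\ge a+(1-a)(1-e^{-jg/3}).\tag{7}$$

We show that the right side is at least $(1-6/j)y$. This is clear if $g=0$, so assume $y=a+g$ with $0<g\le1-a$.

If $a\ge1/2$, the right side of (7) is at least $y-ge^{-jg/3}\ge y-3/j\ge(1-6/j)y$.

If $a<1/2$, put $p=g/(1-a)\le\min\{1,2g\}$. Concavity gives $1-e^{-jg/3}\ge(1-e^{-j/6})p\ge(1-6/j)p$, and the same bound follows.

Lemma 5 completes the proof with $C=96Lj$. The rounding itself depends on neither $t$ nor $\epsilon$. $\square$

## C Learning and Limits

### C.1 Proof of Corollary 9

Let $\lambda_{uv}$ be the rates, with zero for nonedges. The first event from $S$ occurs at an exponential time with rate $c(S)=\sum_{u\in S,\,v\notin S}\lambda_{uv}$. Moreover,

$$\lambda_{uv}=\tfrac12\big(c(\{u\})+c(\{v\})-c(\{u,v\})\big).$$

Put $\tau=\min\{T,1/(2n\Lambda)\}$. For $|S|\le2$, the probability of no event by time $\tau$ is $e^{-\tau c(S)}\ge1/e$. Estimating these probabilities and taking logarithms gives every rate within $\delta$, with probability $0.9$, from $O(\gamma^{-1}(\tau\delta)^{-2}\log(2n))$ samples. Replace negative estimates by zero.

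Couple the Poisson clocks of the true and estimated networks. They agree up to time $Ct$ except with probability $n^2\delta Ct$. Hence all influences up to that time differ by at most $n^3\delta Ct$.

Run Theorem 7 on the estimated network with accuracy $\epsilon/2$ and its corresponding $C$, taking $\delta=\min\{1/\tau,\epsilon/(4n^3Ct)\}$. Passing between the two networks costs at most $\epsilon/2\le\frac\epsilon2\mathrm{OPT}_k(t)$ in total. $\square$

### C.2 Proof of Proposition 10

Feige [6] proved that, for every fixed $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all $m$ elements from those in which any $k$ sets cover at most $(1-1/e+\delta)m$. We may assume that no set is empty and every element lies in a set. Give elements weight one and all other nodes weight zero.

**Directed networks.** Add an arc of rate one from each set to each of its elements, and take $t=\ln(1/\delta)$. At any time, the elements reached by a single seed lie in one set of the system.

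**Undirected networks.** Choose $\delta$ so that $C(1+\delta)<2(1-\delta)$, and take $t=1+\delta$. If there are $M$ incidences, replace each by a path of $\ell=\lceil M/\delta^3\rceil$ edges of rate $\ell$. Each path length has mean $1$ and variance $1/\ell$. With probability at least $1-\delta$, all these lengths lie in $[1-\delta,1+\delta]$.

Assign each seed to the set at the end of an incidence path containing it. Reaching an element outside that set requires two complete paths. On the event above, this takes longer than $Ct$.

In both constructions, a perfect cover gives $\mathrm{OPT}_k(t)\ge(1-\delta)m$, and any $k$ seeds $S$ yield $k$ sets covering at least $f(S,Ct)-\delta m$ elements. For $\delta$ small relative to $\epsilon$, the proposed algorithm would therefore distinguish Feige's two cases. $\square$
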